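# The Worst-Case Cost of Gibbs Sampling with the Stick-Breaking Beta Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, how much a Gibbs sampler can gain by integrating out the weights of a beta process. We compare the Indian buffet process sampler, with singleton features proposed from the prior, to a sampler that draws the weights and updates only the first $R$ rounds of the stick-breaking construction. Both use random-scan updates of single entries, and both preserve the exact posterior. Cost is the worst-case ratio of autocorrelation times over all statistics and all bounded positive likelihoods in a given class. For $M$ conditionally independent observations, the cost has the order of the reciprocal of the probability that an atom of weight $1/M$ lies in the first $R$ rounds. With concentration $\alpha$ and $R\ge 2+\alpha\log M$, a sampler that is parallel across observations therefore loses only a factor depending on $\alpha$. For general likelihoods and $R\ge1+(4\alpha+1)\log M$, the cost has order $\log M$ when $\alpha\ge1$ and $M^{1-\alpha}$ when $\alpha<1$. We prove corresponding results for stable-beta processes.

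## 1 Introduction

The weights of a beta process (Hjort, 1990) serve as the frequencies of infinitely many latent features. Integrating them out gives the Indian buffet process (IBP) (Griffiths and Ghahramani, 2006; Thibaux and Jordan, 2007). Gibbs samplers come in two corresponding kinds. A collapsed sampler works with the IBP and visits the observations one after another. An uncollapsed sampler draws the weights and can then update conditionally independent observations in parallel. However, it must cope with infinitely many atoms, and the extra conditioning may slow it down.

Paisley, Blei and Jordan (2012) pursued the second route. They represented the stick-breaking construction of Paisley et al. (2010) as a superposition of Poisson processes, one per round, and derived truncation bounds and a sampler. Those bounds, like the later ones of Campbell et al. (2019), concern the prior distribution of the data and do not address mixing. Exact samplers that instantiate weights have been given by Teh et al. (2007), Zhu et al. (2020) and Dubey et al. (2020), who assess efficiency by experiment. Theory supports collapsing (Liu, 1994), and Ascolani et al. (2025) prove for finite mixtures that the marginal sampler dominates the conditional one. These results do not bound how much collapsing gains, and we know of no such bound for feature models.

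Here we find the worst-case gain, with matching upper and lower bounds. Section 2 defines a random-scan IBP sampler with prior birth proposals, and a stick-breaking sampler that is exact for every number of rounds. Section 3 uses the Poisson process to reduce their comparison, for bounded positive likelihoods, to a calculation for one atom. For conditionally independent observations, we obtain the cost as a function of the number of rounds (Section 4.1). After $2+\alpha\log M$ rounds it is bounded independently of the data, the sample size and the base measure. Without conditional independence the cost is unbounded, and its growth has a phase transition at $\alpha=1$ (Section 4.2).

## 2 The Beta Process and Its Two Samplers

We first describe the posterior as a reweighted Poisson process. We then define the two samplers and the quantity used to compare them.

### 2.1 The marked Poisson process

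Let $\mu$ be a non-atomic measure of mass $\gamma\in(0,\infty)$ on a Borel space $\Omega$. The atoms $(\theta,\pi)$ of a stable-beta process (Teh and Görür, 2009) form a Poisson process with mean measure $\mu\times\lambda$, where

$$\lambda(d\pi)=\frac{\Gamma(1+\alpha)}{\Gamma(1-\sigma)\Gamma(\alpha+\sigma)}\,\pi^{-1-\sigma}(1-\pi)^{\alpha+\sigma-1}d\pi,\qquad 0\le\sigma<1,\quad\alpha>-\sigma .$$

The beta process is the case $\sigma=0$.

Fix $M\ge2$. Following Paisley et al. (2012), mark each atom with a vector $z\in\{0,1\}^M$ of independent Bernoulli$(\pi)$ entries. Write $|z|$ for its number of ones. A *feature* is a pair $(\theta,z)$ with $z\ne0$, and it is a *singleton* if $|z|=1$. The set $x$ of features is a finite Poisson process with mean measure $I_{|z|}\,\mu(d\theta)$, where

$$I_m=\int\pi^m(1-\pi)^{M-m}\lambda(d\pi),\qquad 1\le m\le M .$$

Call its law $\mathbb P_0$. Given $x$, the weights of the features are independent. A feature with $|z|=m$ has the beta density

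$$\mathrm{Be}(a_m,b_m),\qquad a_m=m-\sigma,\quad b_m=\alpha+\sigma+M-m. \tag{1}$$

The atoms with $z=0$ form an independent Poisson process with mean measure $\mu\times(1-\pi)^M\lambda$.

A *likelihood* is a bounded, strictly positive, measurable function $L(x)$. We scale it so that the posterior is $\mathbb P=L\,\mathbb P_0$. It *factorizes* if

$$L(x)=\prod_{n=1}^M L_n(X_n),\qquad X_n=\{\theta:(\theta,z)\in x,\ z_n=1\}.$$

This is the case of conditionally independent observations. It includes the sparse factor model of Paisley et al. (2012), where $L_n$ is the $N(0,\,s^2I+\sum_{\theta\in X_n}\theta\theta^\top)$ density at $Y_n$.

We repeatedly use the Mecke formula (Last and Penrose, 2017, Chapter 4). For a Poisson process $\xi$ with finite mean measure $\nu$, and nonnegative or integrable $\Phi$,

$$\mathbb E\sum_{u_1,\dots,u_k\in\xi\ \text{distinct}}\Phi(u_{1:k},\xi\setminus u_{1:k})=\int\mathbb E\,\Phi(u_{1:k},\xi)\,\nu(du_1)\cdots\nu(du_k).$$

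### 2.2 The IBP sampler

Fix a set $y$ of features and a further location $\theta$. Write $y+z$ for $y\cup\{(\theta,z)\}$, with $y+0=y$. Adopt the convention $I_0:=I_1$ and put $p_z=I_{|z|}L(y+z)$. For neighbors $z\sim z'$ in $\{0,1\}^M$, let

$$c(z,z')=\begin{cases}p_zp_{z'}/(p_z+p_{z'})&\text{if }z,z'\neq0,\\ \min(p_z,p_{z'})&\text{otherwise.}\end{cases}$$

Let $z^n$ be $z$ with entry $n$ flipped, and set $r_n(z)=c(z,z^n)/p_z$.

The sampler runs in continuous time, and one unit of time is a *sweep*. It has two kinds of moves.

- Each feature $(\theta,z)$ changes to $(\theta,z^n)$ at rate $r_n(z)$, with $y$ the other features. It is deleted if $z^n=0$.
- Each observation $n$ acquires new singletons at rate $I_1r_n(0)\mu(d\theta)$, with $y=x$.

Thus each entry is updated once per sweep on average. The update is a Gibbs step, except that singletons are created and deleted by Metropolis steps with prior proposals. For the beta process, each observation proposes $\gamma I_1=\alpha\gamma/(\alpha+M-1)$ new features per sweep on average.

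The total birth rate is at most $M\gamma I_1$, and the other rates sum to at most $M|x|$, so the chain does not explode. Let $-A$ be its generator on $L^2(\mathbb P)$. Let $\mathcal D$ be the bounded measurable functions that vanish when $|x|$ is large.

We write $u_z=u(y+z)$ and let $\iint$ denote integration against $\mathbb P_0(dy)\mu(d\theta)$. The Mecke formula shows that the chain is reversible for $\mathbb P$ and that

$$\langle h,Au\rangle=\iint\sum_{z\sim z'}c(z,z')(h_z-h_{z'})(u_z-u_{z'}),\qquad h\in L^2(\mathbb P),\ u\in\mathcal D. \tag{2}$$

Each edge is counted once in such sums.

### 2.3 The stick-breaking sampler

Give each atom an independent flag $\epsilon\in\{0,1\}$ with $\Pr(\epsilon=1\mid\pi)=\eta(\pi)$, where $\int\eta\,d\lambda<\infty$. Atoms with $\epsilon=1$ are *active*. One sweep from the state $x$ has four steps.

1. Draw the weight of each feature from (1), and then draw its flag.
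2. Draw the active atoms with $z=0$, a Poisson process with mean measure $\mu\times\eta(\pi)(1-\pi)^M\lambda$.
3. For one unit of time, update each entry of each active atom at rate one, by a Gibbs step given the weights.
4. Discard the weights, the flags and the atoms with $z=0$.

If $L$ factorizes, step 3 consists of $M$ independent computations.

Let $\zeta$ be the configuration after step 2, and let $-N$ be the generator of step 3 on $L^2$ of the posterior law of $\zeta$. Steps 1 and 2 sample the conditional law of $\zeta$ given $x$. The sweep therefore acts by $f\mapsto\mathbb E[e^{-N}f\mid x]$. It is reversible for $\mathbb P$ and positive semidefinite, for every $\eta$.

Our main example has $\sigma=0$. In the stick-breaking construction, round $i$ has a Poisson$(\gamma)$ number of atoms, each weighted by the $i$th piece of its own Beta$(1,\alpha)$ stick. We declare an atom active when its round $d$ is at most $R$, and write $\eta_R(\pi)=\Pr(d\le R\mid\pi)$. For step 2, simulate $R$ rounds from the prior and keep each atom with probability $(1-\pi)^M$.

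This is a variant of the sampler of Paisley et al. (2012) in which the auxiliary variables are redrawn exactly at each sweep. The next lemma shows how to draw the round.

**Lemma 1 (the round of an atom)** *Let $\sigma=0$ and $U\sim\mathrm{Beta}(1,\alpha)$. Given $\pi$, the round is $1$ with probability $\pi$. Otherwise it is $2+\mathrm{Poisson}(S_\pi)$, where*

$$S_\pi=\alpha\log\frac{\pi+(1-\pi)U}{\pi}.$$

*For every $R\geq1$, the function $\eta_R(\pi)$ is nondecreasing and $\eta_R(\pi)/\pi^{\lceil\alpha\rceil}$ is nonincreasing.*

*Proof.* Paisley et al. (2012, Section 3.2) show that the density of $\lambda$ is $\sum_if_i$, where $f_i$ is the weight density in round $i$. Here $f_1(\pi)=\alpha(1-\pi)^{\alpha-1}$ and, for $i\ge2$,

$$f_i(\pi)=\frac{\alpha^i}{(i-2)!}\int_\pi^1w^{\alpha-2}\big(\log\tfrac1w\big)^{i-2}\big(1-\tfrac\pi w\big)^{\alpha-1}dw .$$

Substituting $\pi/w=\pi+(1-\pi)U$ and dividing by the density of $\lambda$ gives the first claim.

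Hence $\eta_R(\pi)=\pi+(1-\pi)\mathbb E\,\Psi(S_\pi)$, where $\Psi(s)=\Pr(\mathrm{Poisson}(s)\le R-2)$. The function $\Psi$ is nonincreasing and $e^s\Psi(s)$ is nondecreasing. For $\pi<\pi'$ we have $0\le S_\pi-S_{\pi'}\le\alpha\log(\pi'/\pi)$. Both monotonicity claims follow. $\square$

### 2.4 Measuring the cost

For either sampler in stationarity, let $x_t$ be the state after $t$ sweeps. For nonconstant $f\in L^2(\mathbb P)$, define

$$\tau(f)=\sum_{t\ge0}\mathrm{Corr}\big(f(x_0),f(x_t)\big),\qquad \mathcal E(f)=\tfrac12\mathbb E\big(f(x_1)-f(x_0)\big)^2 .$$

The asymptotic variance of the sample mean of $f$ is $(2\tau(f)-1)\mathrm{Var}\,f$.

Let $G_{\rm all}$ be the smallest $G$ such that $\tau_{\rm SB}(f)\le G\,\tau_{\rm IBP}(f)$ for every $f$ and every likelihood. Define $G_{\rm ind}$ in the same way over factorizing likelihoods.

For a fixed likelihood, this inequality holds for all $f$ if and only if

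$$\mathcal E_{\rm IBP}(f)\le G\,\mathcal E_{\rm SB}(f)\quad\text{for all }f. \tag{3}$$

Indeed, for centered $f$ the spectral theorem gives $\tau(f)\|f\|^2=\sup_g\{2\langle f,g\rangle-\mathcal E(g)\}$, and the same transform recovers $\mathcal E$. By (3), the spectral gap and log-Sobolev constant of the stick-breaking sampler are also at least $1/G$ times those of the IBP sampler.

## 3 Comparing the Samplers through the Poisson Process

In this section $\lambda$ may be any nonzero measure on $(0,1)$ with $\int\pi\,d\lambda<\infty$, with (1) replaced by the corresponding conditional law. We state three lemmas and then combine them into a criterion that involves only one atom.

For a nonnegative self-adjoint operator $A$, put $\mathcal K_A(f)=\langle f,A(1+A)^{-1}f\rangle$. The spectral theorem gives

$$\mathcal K_A(f)=\min_{u\in\mathrm{dom}A}\big\{\|f-u\|^2+\langle u,Au\rangle\big\}. \tag{4}$$

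The minimizer is $u=(1+A)^{-1}f$, and it satisfies

$$\mathcal K_A(f)=\langle f,Au\rangle=\|Au\|^2+\langle u,Au\rangle. \tag{5}$$

Since $t/(1+t)\le1-e^{-t}\le2t/(1+t)$,

$$\mathcal K_A\le\mathcal E_{\rm IBP}\le2\mathcal K_A,\qquad\mathcal K_N\le\mathcal E_{\rm SB}\le2\mathcal K_N. \tag{6}$$

### 3.1 Splitting each sampler into atoms

**Lemma 2 (test functions)** *The set $\mathcal D$ is a core for $A$.*

The proof is in the appendix.

Let $D_nu(z)=r_n(z)(u_z-u_{z^n})$ and $D=\sum_nD_n$. This is the part of $A$ that acts on one feature. The next lemma is the only place where factorization is used. Its proof is a Bochner-type calculation, as in Boudou et al. (2006).

**Lemma 3 (the IBP sampler)** *If $L$ factorizes, then for $u\in\mathcal D$,*

$$\iint\sum_{z\ne0}p_z\,\big(Du(z)\big)^2\le\|Au\|^2+\langle u,Au\rangle .$$

*Proof.* Write $A=\sum_nA_n$, where $A_n$ contains the moves of observation $n$. For $n\ne k$, expand $\langle A_nu,A_ku\rangle$ over pairs of moves. Pairs acting on the same existing feature contribute $\iint\sum_{z\neq0}p_zD_nu\,D_ku$.

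The remaining pairs act at two different locations $\theta,\theta'$, and either move may be a birth. By the Mecke formula, they contribute the integral against $\mathbb P_0(dy)\mu(d\theta)\mu(d\theta')$ of

$$\sum_{z,w\in\{0,1\}^M}W(z,w)\,(u_{z,w}-u_{z^n,w})(u_{z,w}-u_{z,w^k}),$$

where $z$ is placed at $\theta$, $w$ is placed at $\theta'$, and

$$W(z,w)=I_{|z|}I_{|w|}L(y+z+w)\,r_n(z)\,r_k(w).$$

Both rates are evaluated in the configuration $y+z+w$.

By detailed balance, $I_{|z|}L(y+z+w)r_n(z)$ is unchanged when $z$ is replaced by $z^n$. So is $r_k(w)$, because it depends on the other features only through $X_k$. The same argument applies to $w\mapsto w^k$. Thus $W$ is constant on each square $\{z,z^n\}\times\{w,w^k\}$. The four terms of a square sum to

$$W(z,w)\,(u_{z,w}-u_{z^n,w}-u_{z,w^k}+u_{z^n,w^k})^2\ge0 .$$

It follows that

$$\sum_{n\ne k}\iint\sum_{z\ne0}p_zD_nu\,D_ku\le\sum_{n\ne k}\langle A_nu,A_ku\rangle\le\|Au\|^2 .$$

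On each edge, the rates out of the nonzero endpoints sum to at most one. By (2), the diagonal terms $\sum_n\iint\sum_{z\ne0}p_z(D_nu)^2$ are therefore at most $\langle u,Au\rangle$. $\square$

For the stick-breaking sampler, let $\omega=(\pi,\epsilon)$ be the *mark* of an atom, and let $\hat\lambda$ be $\lambda$ extended by the flag. Define

$$q_m(d\omega)=\pi^m(1-\pi)^{M-m}\hat\lambda(d\omega)/I_m,\qquad0\le m\le M,$$

with $q_0$ restricted to active marks. For $m\ge1$, this is the law of the mark of a feature with $m$ ones. In the rest of this section we identify measures with their densities against $\hat\lambda$.

Given $F\in\mathrm{dom}N$, put $h=\mathbb E[F\mid x]$ and

$$g_z(\omega)=\mathbb E\big[F(\zeta\cup\{(\theta,\omega,z)\})\,\big|\,x=y\big].$$

Define

$$V_z=p_z\int(g_z-h_z)^2\,dq_{|z|},\qquad J_{zz'}=\int_{\epsilon=1}\frac{(g_z-g_{z'})^2}{(p_zq_{|z|})^{-1}+(p_{z'}q_{|z'|})^{-1}}\,d\hat\lambda .$$

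**Lemma 4 (the stick-breaking sampler)** *For every likelihood,*

$$\iint\sum_zV_z\le\|F-h\|^2,\qquad\iint\sum_{z\sim z'}J_{zz'}\le\langle F,NF\rangle .$$

*Proof.* Given $x$, the marks of the features and the process $\xi$ of active atoms with $z=0$ are independent. The variances of the conditional expectations of $F$ given each of these therefore sum to at most $\mathrm{Var}(F\mid x)$. For a feature $(\theta,z)$, that conditional expectation is $g_z$, with $y$ the other features.

For $\xi$, take $y=x$. The Mecke formula gives, for bounded $\psi$,

$$\mathrm{Cov}\Big(F,\sum_{(\theta,\omega)\in\xi}\psi(\theta,\omega)\,\Big|\,x\Big)=I_0\int\psi\,(g_0-h_0)\,d\mu\,dq_0 .$$

The sum has variance $I_0\int\psi^2d\mu\,dq_0$. By Cauchy–Schwarz, the variance due to $\xi$ is at least $I_0\int(g_0-h_0)^2d\mu\,dq_0$. Integrating over $\mathbb P$ and applying the Mecke formula to the sum over features proves the first inequality.

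By the Mecke formula again, $\langle F,NF\rangle$ equals $\iint\sum J_{zz'}$ with $(g_z-g_{z'})^2$ replaced by

$$\mathbb E\big[\big(F(\zeta\cup\{(\theta,\omega,z)\})-F(\zeta\cup\{(\theta,\omega,z')\})\big)^2\,\big|\,x=y\big].$$

Jensen's inequality gives the second claim. $\square$

### 3.2 A criterion for one atom

For a signed measure $s$ on marks, let $\|s\|_m^2=\int(ds/dq_m)^2dq_m$. This is infinite if $s$ is not absolutely continuous with respect to $q_m$.

**Theorem 1** *Let $s_0,\dots,s_{M-1}$ be probability measures on active marks. Let $t_1,\dots,t_M$ be probability measures on marks, and put $t_0=0$. Suppose that for $0\le m<M$, each of*

$$\|s_m\|_m^2,\qquad\|s_m\|_{m+1}^2,\qquad(M-m)\|t_m-s_m\|_m^2,\qquad(m+1)\|t_{m+1}-s_m\|_{m+1}^2 \tag{7}$$

*is at most $B$. Then $G_{\rm ind}\le42B$. If moreover $t_m=q_m$ for all $m\ge1$, then $G_{\rm all}\le42B$.*

*Proof.* Fix $f$ and take $F=(1+N)^{-1}f$ in Lemma 4. By (4) and orthogonality,

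$$\mathcal K_N(f)=\|f-h\|^2+\Delta,\qquad\Delta:=\|F-h\|^2+\langle F,NF\rangle .$$

For each $(y,\theta)$, define $v_z=h_z+\int(g_z-h_z)\,dt_{|z|}$, so that $v_0=h_0$. On an edge with $|z|=m$ and $|z'|=m+1$,

$$v_z-v_{z'}=\int(g_z-h_z)\,d(t_m-s_m)+\int(g_z-g_{z'})\,ds_m+\int(g_{z'}-h_{z'})\,d(s_m-t_{m+1}).$$

Apply Cauchy–Schwarz to each integral. The square of the middle one is at most $J_{zz'}\big(\|s_m\|_m^2/p_z+\|s_m\|_{m+1}^2/p_{z'}\big)$. Since $c(z,z')\le\min(p_z,p_{z'})$, we get

$$c(z,z')(v_z-v_{z'})^2\le3B\Big(\frac{V_z}{M-m}+2J_{zz'}+\frac{V_{z'}}{m+1}\Big).$$

A vector with $m$ ones has $M-m$ upper neighbors and $m$ lower neighbors. Summing over edges and using Lemma 4,

$$\iint\sum_{z\sim z'}c(z,z')(v_z-v_{z'})^2\le6B\Delta. \tag{8}$$

The triangle inequality gives $\|t_m\|_m^2\le4B$ for $m\ge1$. Hence

$$\iint\sum_{z\ne0}p_z(h_z-v_z)^2\le4B\Delta. \tag{9}$$

Now let $u\in\mathcal D$. By (2) and summation by parts on the cube,

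$$\langle f,Au\rangle=\langle f-h,Au\rangle+\iint\sum_{z\sim z'}c(z,z')(v_z-v_{z'})(u_z-u_{z'})+\iint\sum_{z\ne0}p_z(h_z-v_z)\,Du(z).$$

If $L$ factorizes, then (8), (9) and Lemma 3 give

$$|\langle f,Au\rangle|\le\big(\|f-h\|+(\sqrt6+2)\sqrt{B\Delta}\big)\sqrt{\|Au\|^2+\langle u,Au\rangle}.$$

If $t_m=q_m$ for $m\geq1$, then $v=h$ and the last integral vanishes. The same bound then holds for every likelihood.

By Lemma 2, the bound extends to $u=(1+A)^{-1}f$. Equation (5) and Cauchy–Schwarz yield $\mathcal K_A(f)\le(1+20B)\mathcal K_N(f)$. Finally, $B\ge\|s_0\|_1^2\ge1$, so (6) gives (3) with $G=42B$. $\square$

## 4 The Cost of Instantiating the Weights

We return to the stable-beta process. Below, $C$ and $c$ are positive constants that depend only on $\alpha$, $\sigma$ and, where it appears, $\kappa$. They do not depend on $M$, $\Omega$, $\mu$ or $L$. Put

$$\rho=\min(1-\sigma,\ \alpha+\sigma)\in(0,1].$$

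This is the smallest parameter that occurs in (1).

### 4.1 Conditionally independent observations

**Theorem 2** *Let $\eta_0=\eta(1/M)>0$. Suppose that for some integer $\kappa\ge1$ and all $\pi$,*

$$\min(1,M\pi)^\kappa\le\eta(\pi)/\eta_0\le\max(1,M\pi)^\kappa. \tag{10}$$

*Then $c/\eta_0\le G_{\rm ind}\le C/\eta_0$.*

*Proof. Upper bound.* Let $j=\kappa+1$. In Theorem 1, use measures on active marks whose weight densities are

$$t_m=\mathrm{Be}(a_m+j,\,b_m+1),\qquad s_m=\mathrm{Be}(a_m+j,\,b_m)\quad(m\ge1),\qquad s_0=t_1. \tag{11}$$

The added powers suppress extreme weights, at which an atom is rarely active or is slow to move. The appendix verifies (7) with $B=C/\eta_0$.

*Lower bound.* Take $L\equiv1$ and let $f$ be the number of singletons. Atoms then evolve independently in both samplers. The numbers of atoms that become singletons and that cease to be singletons over a sweep are independent Poisson variables. Their means are equal by stationarity, and $\mathcal E(f)$ is this common mean.

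The expected number of singletons is $\gamma MI_1$. The stick-breaking sampler changes only the active ones, so by (10),

$$\mathcal E_{\rm SB}(f)\le\gamma MI_1\int\eta\,dq_1\le C\gamma MI_1\eta_0 .$$

In the IBP sampler a singleton is deleted at rate one. It gains a second entry at rate $(M-1)(1-\sigma)/(\alpha+M-1)\le1$. Thus $\mathcal E_{\rm IBP}(f)\ge e^{-1}(1-e^{-1})\gamma MI_1$, and (3) gives the result. $\square$

The last argument also shows that $G_{\rm all}\ge G_{\rm ind}\ge c$ for every $\eta$.

For any $\sigma$, the choice $\eta(\pi)=\min(1,M\pi)$ satisfies (10) and has bounded cost. For stick-breaking rounds we obtain the following.

**Corollary 1** *For the beta process with $R\ge1$ active rounds,*

$$\frac{c}{\eta_R(1/M)}\le G_{\rm ind}\le\frac{C}{\eta_R(1/M)},$$

*where $c$ and $C$ depend only on $\alpha$. If $R\ge2+\alpha\log M$, then $G_{\rm ind}\le2C$. If $R\le(1-\delta)\alpha\log M$ with $\delta\in(0,1)$ fixed, then $G_{\rm ind}$ grows at least as a positive power of $M$.*

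*Proof.* Lemma 1 gives (10) with $\kappa=\lceil\alpha\rceil$. We have $S_{1/M}\le\alpha\log M$, and a Poisson variable with integer mean has that mean as its median. So $\eta_R(1/M)\ge\frac12$ when $R\ge2+\alpha\log M$.

For the last claim, use $S_{1/M}\ge\alpha\log(MU)$ to get

$$\eta_R(1/M)\le M^{-1}+\Pr(U<M^{-\delta/2})+\Pr\big(\mathrm{Poisson}((1-\tfrac\delta2)\alpha\log M)\le R\big).$$

Each term decays as a power of $M$, the last by a Chernoff bound. $\square$

### 4.2 General likelihoods

Factorization fails in relational models, and it typically fails when the locations $\theta$ are integrated out of the likelihood. We now allow any likelihood, used by both samplers. Define

$$\Lambda=\int_{1/M}^1t^{\rho-2}dt=\begin{cases}\log M&\text{if }\rho=1,\\(M^{1-\rho}-1)/(1-\rho)&\text{if }\rho<1.\end{cases}$$

In both cases $\Lambda\ge cM^{1-\rho}$.

**Theorem 3** *For every $\eta$ we have $G_{\rm all}\ge c\Lambda$. If $\eta(\pi)\ge1-1/M$ for all $\pi\ge M^{-2}$, then also $G_{\rm all}\le C\Lambda$.*

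*Proof. Upper bound.* Let $\mathcal G$ be the set of active marks with $M^{-2}\le\pi\le1-M^{-2}$. For $1\le m<M$, let $\bar q_m$ be the law of a mark whose weight has density $\mathrm{Be}(a_m,b_m-1)$. In Theorem 1, take

$$t_m=q_m,\qquad s_m=\bar q_m(\,\cdot\mid\mathcal G)\quad(m\ge1),\qquad s_0=q_1(\,\cdot\mid\mathcal G). \tag{12}$$

The appendix verifies (7) with $B=C\Lambda$.

*Lower bound.* Since $G_{\rm all}\ge c$, we may assume that $M$ is large. We single out two types of feature.

- If $\rho=1-\sigma$, a feature is *thin* when $|z|=1$ and *thick* when $|z|=2$. Put $\bar\pi=\pi$.
- Otherwise, it is thin when $|z|=M$ and thick when $|z|=M-1$. Put $\bar\pi=1-\pi$.

By (1), $\bar\pi$ has density $\mathrm{Be}(\rho,\alpha+M-\rho)$ for a thin feature and $\mathrm{Be}(\rho+1,\alpha+M-\rho-1)$ for a thick one. On $(0,1/M]$, the first density is at least $cM^\rho\bar\pi^{\rho-1}$ and the second is at most $CM^{\rho+1}\bar\pi^\rho$.

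For $M\le i\le2M$, let $\mathcal S_i$ be the set of states consisting of $i$ thin and $M^2-i$ thick features. Let $\mathcal S=\bigcup_i\mathcal S_i$. Take $L=1/\mathbb P_0(\mathcal S_i)$ on $\mathcal S_i$, and $L=\delta$ off $\mathcal S$, where $\delta>0$ is small. We leave $L$ unnormalized, which scales both sides of (3) equally. Let $f=i$ on $\mathcal S_i$ and $f=0$ off $\mathcal S$.

*The IBP sampler.* Each state in $\mathcal S_i$ has the same number $k_i\ge cM^2$ of flips leading to $\mathcal S_{i-1}$, all with the same rate $\beta_i$. Each state in $\mathcal S_{i-1}$ has the same number $k_i'\ge cM^2$ of flips leading to $\mathcal S_i$, with rate $1-\beta_i$. By detailed balance, the flow between these sets is

$$k_i\beta_i=k_i'(1-\beta_i)=(1/k_i+1/k_i')^{-1}\ge cM^2 .$$

For $u\in\mathcal D$, let $\bar u_i$ be its mean on $\mathcal S_i$. The rates between these sets are constant on each set, so Jensen's inequality gives

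$$\|f-u\|^2+\langle u,Au\rangle\ge\sum_i(i-\bar u_i)^2+cM^2\sum_{i>M}(\bar u_i-\bar u_{i-1})^2 .$$

By Cauchy–Schwarz, the last term is at least $c\sum_i(\bar u_i-\bar u_M)^2$. The total is therefore at least $c\sum_i(i-\bar u_M)^2\ge cM^3$. By (4), (6) and Lemma 2,

$$\mathcal E_{\rm IBP}(f)\ge cM^3 .$$

*The stick-breaking sampler.* We show that the weights nearly determine $f$. Let $\psi=1/(1+M^2\bar\pi)$, and let $\psi_1$ and $\psi_2$ be its means for thin and thick features. Split the integrals at $M^{-2}$ and $M^{-1}$. The density bounds above give

$$\psi_1\ge c\Lambda/M,\qquad\psi_2\le C/M,\qquad\mathbb E_{\rm thick}\psi^2\le C\Lambda/M^2 .$$

Since $\Lambda\to\infty$, we have $\psi_1-\psi_2\ge\psi_1/2$ for large $M$. Define

$$F=\sum_{\text{features}}\frac{\psi(\bar\pi)-\psi_2}{\psi_1-\psi_2}\quad\text{on }\mathcal S,\qquad F=0\quad\text{off }\mathcal S .$$

Then $\mathbb E[F\mid x]=f$. The weights are independent given $x$, and $\psi^2\le\psi$. So on each $\mathcal S_i$,

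$$\mathrm{Var}(F\mid x)\le\frac{2M\psi_1+C\Lambda}{(\psi_1/2)^2}\le\frac{CM^2}{\Lambda}.$$

Summing over $i$ gives $\|f-F\|^2\le CM^3/\Lambda$.

The function $F$ is bounded, and flips within $\mathcal S$ do not change it. Every other flip has an endpoint where $L=\delta$. Counting flips from that endpoint shows that $\langle F,NF\rangle=O(\delta)$ for fixed $M$, $\mu$ and $\eta$. For small $\delta$, (4) and (6) give $\mathcal E_{\rm SB}(f)\le CM^3/\Lambda$. The claim follows from (3). $\square$

**Corollary 2** *For the beta process with $R\ge1+(4\alpha+1)\log M$ active rounds, $G_{\rm all}$ has order $\log M$ if $\alpha\ge1$, and order $M^{1-\alpha}$ if $\alpha<1$. The constants depend only on $\alpha$.*

*Proof.* Here $\rho=\min(1,\alpha)$. For $\pi\ge M^{-2}$, Lemma 1 and Markov's inequality give

$$1-\eta_R(\pi)\le\Pr\big(\mathrm{Poisson}(2\alpha\log M)\ge R-1\big)\le M^{2\alpha(e-1)}e^{-(R-1)}\le 1/M .$$

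Theorem 3 applies. $\square$

## 5 Conclusion

For conditionally independent observations with a bounded positive likelihood, $2+\alpha\log M$ rounds of stick-breaking give an exact parallel sampler that is at most a constant factor slower than the IBP sampler of Section 2.2. Using fewer rounds costs time but introduces no bias. For general likelihoods, collapsing can gain a logarithmic or polynomial factor, although the likelihood we use to attain this factor is artificial.

These are relative bounds, and both samplers may mix slowly on a given posterior. By (3), the upper bounds persist when both sweeps are mixed, in the same proportion, with a common reversible kernel such as an update of the locations. They do not cover systematic scans, or data-driven birth proposals available only to the collapsed sampler.

## Appendix

**Proof of Lemma 2.** The argument is that of Carleman's criterion for Jacobi matrices. Dynkin's formula gives $\mathcal D\subset\mathrm{dom}A$, so it suffices to show that $(1+A)\mathcal D$ is dense.

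Suppose $e\in L^2(\mathbb P)$ is orthogonal to $(1+A)\mathcal D$. Put $e_k=e\mathbf 1\{|x|=k\}$ and $u_k=e\mathbf 1\{|x|\le k\}$. The jump rates are bounded on $\{|x|\le k+1\}$. By approximation, $u_k\in\mathrm{dom}A$ and $\langle e,(1+A)u_k\rangle=0$. Hence

$$\|u_k\|^2\le\langle u_k,(1+A)u_k\rangle=-\langle e-u_k,Au_k\rangle\le\sqrt{M\gamma I_1(k+1)}\,\|e_k\|\,\|e_{k+1}\| .$$

The last step is Cauchy–Schwarz over the moves between sizes $k$ and $k+1$, whose total rates are at most $M\gamma I_1$ upward and $k+1$ downward. Since $\sum_k\|e_k\|^2<\infty$, the right side tends to zero along a subsequence. Thus $e=0$. $\square$

**Proof of Theorem 2 (conclusion).** For $m\ge1$, a signed measure on active marks with weight density $s$ has

$$\|s\|_m^2=\int\frac{s^2}{\eta\,\mathrm{Be}(a_m,b_m)}\,d\pi .$$

We use two pointwise bounds. First, for $a,b\ge\rho$ and integers $0\le i,k\le j$,

$$\frac{\mathrm{Be}(a+i,b+k)^2}{\mathrm{Be}(a,b)}\le\Big(1+\frac ia\Big)^i\Big(1+\frac kb\Big)^k\mathrm{Be}(a+2i,b+2k)\le C\,\mathrm{Be}(a+2i,b+2k).$$

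This follows by writing the normalizing constants as rising factorials. Second, for $a\ge\kappa+1$ we have $\pi^{-\kappa}\mathrm{Be}(a,b)\le(a+b)^\kappa\mathrm{Be}(a-\kappa,b)$. If also $a+b\le CM$, then (10) gives

$$\mathrm{Be}(a,b)/\eta\le(C/\eta_0)\big[\mathrm{Be}(a,b)+\mathrm{Be}(a-\kappa,b)\big].$$

*Case $1\le m<M$.* Let $l\in\{m,m+1\}$. By the two bounds, $s_m^2/(\eta\,\mathrm{Be}(a_l,b_l))$ is at most $C/\eta_0$ times a sum of two densities $\mathrm{Be}(a',b')$ with

$$a_m+j\le a'\le a_m+2j,\qquad b_m\le b'\le b_m+1 .$$

This bounds the first two quantities in (7).

For the other two, (11) gives $t_{m+1}=Ys_m$ and $t_m=Y's_m$, where

$$Y=\frac{\pi}{\mathbb E_{s_m}\pi},\qquad Y'=\frac{1-\pi}{\mathbb E_{s_m}(1-\pi)} .$$

Under any of the densities $\mathrm{Be}(a',b')$ above, $Y$ has mean $1+O(1/(m+1))$. Its squared coefficient of variation is at most $1/a'\le1/(m+1)$. So $\mathbb E(Y-1)^2\le C/(m+1)$. Since $b_m\ge M-m$, the same reasoning gives $\mathbb E(Y'-1)^2\le C/(M-m)$. The last two quantities in (7) are therefore at most $C/\eta_0$.

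*Case $m=0$.* Here $t_1-s_0=0$. The function $s_0^2/(\eta\,\mathrm{Be}(a_1,b_1))$ is at most $C/\eta_0$ times a sum of two densities $\mathrm{Be}(a',b_1+2)$ with $a'\le1+2j$. Hence $\|s_0\|_1^2\le C/\eta_0$.

On active marks $dq_1/dq_0=\pi/(1-\pi)$. Under these densities, this ratio has mean $a'/(b_1+1)\le C/M$. Thus $M\|s_0\|_0^2\le C/\eta_0$, which bounds the two remaining quantities. $\square$

**Proof of Theorem 3 (conclusion).** Under $\bar q_m$ or $q_1$, both $\pi$ and $1-\pi$ are stochastically larger than a $\mathrm{Beta}(\rho,\alpha+M)$ variable $Z$. The density of $Z$ at $t$ is at most $CM^\rho t^{\rho-1}$. Therefore

$$\Pr(Z<M^{-2})\le CM^{-\rho},\qquad\mathbb E\min(M^2,1/Z)\le CM\Lambda .$$

By the hypothesis on $\eta$, each of these laws gives $\mathcal G$ probability at least $1-CM^{-\rho}$. That probability is also at least $c$, because for the finitely many small $M$ we can use $\eta\ge\frac12$ on $[\frac14,\frac34]$.

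*Case $1\le m<M$.* Since $dq_{m+1}/d\bar q_m=\pi/\mathbb E_{\bar q_m}\pi$, the choice (12) gives

$$1+\|q_{m+1}-s_m\|_{m+1}^2=\|s_m\|_{m+1}^2\le(1+CM^{-\rho})\;\mathbb E_{\bar q_m}[\pi]\;\mathbb E_{\bar q_m}[\mathbf 1_{\mathcal G}/\pi].$$

If $a_m\ge2$, the product of the two expectations is at most $1+1/(a_m-1)$. Then

$$(m+1)\|q_{m+1}-s_m\|_{m+1}^2\le C(1+M^{1-\rho})\le C\Lambda .$$

If $a_m<2$, then $m\le2$ and the product is at most $(C/M)\cdot CM\Lambda$. In both cases the second and fourth quantities in (7) are at most $C\Lambda$.

The first and third quantities are bounded in the same way, with $1-\pi$, $b_m-1$ and $M-m$ in place of $\pi$, $a_m$ and $m+1$.

*Case $m=0$.* We have $\|q_1-s_0\|_1^2\le\|s_0\|_1^2=1/q_1(\mathcal G)\le C$. Also,

$$M\|s_0\|_0^2\le CM\,\mathbb E_{q_1}\big[\mathbf 1_{\mathcal G}\,\pi/(1-\pi)\big]\le C .$$

Indeed, the expectation is at most $(1-\sigma)/(\alpha+\sigma+M-2)$. $\square$
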